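\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ce}{\mathcal{C}_\varepsilon}
\newcommand{\SRI}{S_{\mathrm{RI}}}

\title{Imputation Scores under General Missingness at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Imputation Score (I-Score) ranks imputation methods from incomplete data, and it is proper if sampling from the true conditional distributions earns the top rank. The density ratio I-Score and the energy-I-Score are known to be proper only under assumptions that missingness at random (MAR) does not imply. We construct a score that masks and re-imputes the completed data along short random chains. It is proper under every MAR mechanism, for arbitrary projections, and without complete cases. It needs only draws from the imputation method and has an unbiased estimator with error of order $n^{-1/2}$, uniformly over dimensions, distributions and methods. If the probability of a complete case is bounded below, a nearly maximal score forces the imputed distribution to be close to the true one. No smoothness is assumed, and the method need not come from a joint model. Two converses complete the picture. A score with these properties can be estimated with a bounded number of rounds of imputation if and only if the patterns are monotone. The same condition is necessary and sufficient for scores to rank consistently, uniformly over the mechanism.
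\end{abstract}

\noindent\textbf{Keywords:} Ranking, Non-Monotone Missingness, Random Projections, Kernel Methods.

\section{Introduction}

An analyst with an incomplete data set has many imputation methods to choose from and no ground truth to compare them with. \citet{NSMM} formalized this choice through Imputation Scores. Such a score uses the observed data and the imputations, and it is called proper if no method outscores the one that samples from the true conditional distributions.

Their main result, Proposition~4.1, shows that the density ratio (DR) I-Score is proper if, on every projection used, the conditional distributions to be imputed are the same in all patterns. This is strictly stronger than MAR \citep[Proposition~2.2]{NSJ}. \citet{NGS} weakened the condition to ``extended MAR'', which is still stronger than MAR. They also introduced the energy-I-Score, which is proper under another assumption not implied by MAR and is not strictly proper. As they explain, the obstacle is that masking observed entries of MAR data generally produces data that are not MAR.

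At the population level, a proper functional is known. Minimizing the mutual information between the completed data and the pattern is equivalent to ignorable maximum likelihood (\citealp[Proposition~2.1]{ZN}; see also \citealp{vO,Yu}). Most imputation methods, however, supply draws and no densities. We will see that this functional cannot be estimated uniformly from draws.

We propose the Re-Imputation (RI) I-Score, which masks \emph{completed} records and imputes them again, several times in a row. To our knowledge it is the first score that combines the following properties.
\begin{itemize}
\item[(i)] It is proper under MAR alone, whatever projections are used. If the full set of variables is among the projections, its only ties at the top are those that every proper score has.
\item[(ii)] It has an unbiased estimator based on draws, whose error bound depends neither on the dimension nor on the distribution or the method. Propriety thus holds in expectation at every sample size $n\ge2$.
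\item[(iii)] Under positivity, the score bounds the distance between the imputed and the true distribution, simultaneously for all imputation methods.
\end{itemize}
The chains of re-imputations have bounded mean length but unbounded maximal length, and the bound in (iii) depends on the mechanism. We prove that both features are unavoidable exactly when the patterns are non-monotone.

Section~\ref{sec:not} fixes notation and Section~\ref{sec:ex} explains the idea in an example. Section~\ref{sec:scores} contains the score, the main result and its converses. Estimation is treated in Section~\ref{sec:prac}, related work in Section~\ref{sec:rel}, and limitations in Section~\ref{sec:disc}.

\section{Notation}\label{sec:not}

The complete record $X^*$ has an arbitrary distribution $P^*$ on $\X=[0,1]^d$. Real and categorical variables can be coded in this way one coordinate at a time. The pattern $M$ takes values in a set $\M\subseteq\{0,1\}^d$, where $m_j=1$ means that variable $j$ is missing. We assume that $\zero\in\M$ and $\M_+:=\M\setminus\{\zero\}\neq\emptyset$. Patterns in $\M$, including $\zero$, may have probability zero. We write $o(x,m)=(x_j)_{j:m_j=0}$, and $P$ for the distribution of the observation $(o(X^*,M),M)$. The set $\M$ is \emph{monotone} if the sets $\{j:m_j=0\}$, $m\in\M$, are nested. Integrals are written as $P^*g$ or $P^*[g]$.

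The law of $(X^*,M)$ is \emph{MAR} if each $\pi_m(x)=\Prob(M=m\mid X^*=x)$ has a version that depends only on $o(x,m)$. A \emph{mechanism} is a family $\pi=(\pi_m)_{m\in\M}$ of nonnegative measurable functions of this form that sum to one at every $x\in\X$; this is ``everywhere MAR'' in \citet{Seaman}. It is \emph{$\eps$-positive} if $\pi_\zero\ge\eps$. Throughout, $0<\eps\le1/2$, and $\Ce$ is the class of laws given by any $P^*$ and any $\eps$-positive mechanism.

An \emph{imputer} is a family $K=(K_m)_{m\in\M}$ of Markov kernels on $\X$ such that $K_m(x,\cdot)$ depends only on $o(x,m)$ and leaves these coordinates unchanged. In particular, $K_\zero$ is the identity. The kernels need not be the conditionals of any joint distribution. An imputer $K^*$ is \emph{ideal} if each $K_m^*$ is a conditional distribution of $X^*$ given $o(X^*,m)$. The completed record is $Z\sim K_M(X^*,\cdot)$. We denote the law of $(Z,M)$ by $H$ and that of $Z$ by $Q$. With $K_mg(x)=\int g(y)K_m(x,dy)$,
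\begin{equation}\label{eq:Q}
Qg=P^*\Big[\sum_{m\in\M}\pi_mK_mg\Big],\qquad\text{and hence}\qquad Q\ge\pi_\zero P^*.
\end{equation}

Projections enter through a distribution $\mathcal K$ on subsets $A\subseteq\{1,\dots,d\}$ and the kernel
\[
k(x,y)=\E_{A\sim\mathcal K}\exp(-\|x_A-y_A\|_1).
\]
Let $\F$ be its reproducing kernel Hilbert space and $\phi(x)=k(x,\cdot)$, so that $\|\phi(x)\|_\F=1$. We call $\mathcal K$ \emph{full} if it gives positive probability to $\{1,\dots,d\}$. In that case $\F$ contains all polynomials. Indeed, the space of $e^{-|s-t|}$ on $[0,1]$ is the Sobolev space of order one, and the rules for products and sums of kernels apply \citep{Aronszajn}. We measure the error of an imputer by
\begin{equation}\label{eq:D}
D(K)=\sum_{m\in\M_+}\big\|P^*[\pi_m(\phi-K_m\phi)]\big\|_\F .
\end{equation}
This is the maximum mean discrepancy \citep{Gretton} between imputed and true records of a pattern, averaged over the patterns. It is at most $2$, and it involves the unobserved values. For full $\mathcal K$, $D(K)\to0$ is equivalent to weak convergence of $H$ to the law of $(X^*,M)$.

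\section{Motivating Example}\label{sec:ex}

We use a bivariate version of an example from \citet{NSJ,NGS}. Let $P^*$ be uniform on $[0,1]^2$ and
\[
\pi_{(0,0)}(x)=x_1/3,\qquad \pi_{(0,1)}(x)=(2-x_1)/3,\qquad \pi_{(1,0)}(x)=1/3 .
\]
The ideal imputer draws uniform values. Among complete cases, however, the first variable has density $2x_1$. The DR I-Score without projections compares each pattern with the complete cases, so it strictly prefers the imputer that draws the first variable from this wrong density.

The error becomes visible if we complete the data before masking. Under the wrong imputer, the first variable of a completed record has density $(2+2x_1)/3$. After it is deleted and imputed again, it has density $2x_1$. Under the ideal imputer it is uniform both times.

A single check of this kind is not reliable in general. An imputer can behave differently on its own output than on real data, in such a way that two errors almost cancel. We therefore also examine what it does to the re-imputed records, and to their re-imputations.

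\section{Scores for Imputations}\label{sec:scores}

\subsection{Proper and Separating I-Scores}

\begin{definition}\label{def:proper}
Fix a MAR law. A real-valued function $S(K,P)$ is a \textbf{proper} I-Score at this law if $S(K,P)\le S(K^*,P)$ for every imputer $K$ and every ideal $K^*$. A proper score is \textbf{strictly proper} if equality implies that $H$ is the law of $(X^*,M)$. It is \textbf{separating} if $S(K^{(i)},P)\to S(K^*,P)$ implies $D(K^{(i)})\to0$ for every sequence of imputers.
\end{definition}

Separation rules out imputers that are far from the truth and yet score almost as well. This matters because a score is only ever known up to sampling error.

\citet{NSMM} write scores as functions of $H$. To recover their form, let $K^H_m$ be the conditional law of $Z$ given $o(Z,m)$ and $M=m$ where $H(M=m\mid o(x,m))>0$, and the conditional law of $Z$ given $o(Z,m)$ elsewhere. Then $K^H$ produces $H$, and it is ideal when $H$ is the true MAR law. A (strictly) proper $S$ thus gives a (strictly) proper I-Score $S(K^H,P)$ in their sense.

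\subsection{Re-Imputation I-Score}

Fix a distribution $W$ on $\M_+$ with $W(m)>0$ for all $m$. A \emph{word} is a finite, possibly empty, sequence $a=(a_1,\dots,a_l)$ of patterns. Let $\nu$ be the distribution under which the length is $l\ge0$ with probability $2^{-l-1}$ and the letters are independent with law $\frac12\delta_\zero+\frac12W$. The \emph{chain along $a$ from $x$} is $Y_0=x$, $Y_i\sim K_{a_i}(Y_{i-1},\cdot)$. Put
\[
\Phi_a(x)=\phi(Y_0)\otimes\dots\otimes\phi(Y_l),\qquad \mu_a(x)=\E\,\Phi_a(x).
\]

\begin{definition}\label{def:RI}
The \textbf{Re-Imputation I-Score} of an imputer $K$ is
\begin{equation}\label{eq:RI}
\SRI(K,P)=-\,\E_{m\sim W,\ a\sim\nu,\ b\sim\nu}\,\Big\|Q\big[(\mu_a-K_m\mu_a)\otimes K_m\mu_b\big]\Big\|^2 ,
\end{equation}
where $m,a,b$ are independent and the norm is that of the tensor power of $\F$.
\end{definition}

The first factor in \eqref{eq:RI} is the residual left when the imputer predicts a feature of a completed record from the part kept by $m$. The second factor is one of its predictions. The score asks that residuals be orthogonal to predictions. Our main result is the following.

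\begin{proposition}\label{prop:main}
Let the law of $(X^*,M)$ be MAR.
\begin{itemize}
\item[(i)] For every $\mathcal K$, the RI I-Score is proper: $\SRI(K,P)\le0=\SRI(K^*,P)$.
\end{itemize}
If $\mathcal K$ is full, the following also hold.
\begin{itemize}
\item[(ii)] $\SRI(K,P)=0$ if and only if $K$ is ideal for some MAR law with observed distribution $P$. If $\pi$ is a mechanism with $\pi_\zero>0$ $P^*$-almost surely, the score is strictly proper.
\item[(iii)] Let the law belong to $\Ce$. Let $\rho$ be any $\eps$-positive mechanism with components in $\F$, and let $B\ge1$ and $\eta\ge0$ satisfy
\[
\sum_{m\in\M_+}\frac{\|\rho_m\|_\F^2}{W(m)}\le B^2,\qquad P^*\Big[\sum_{m\in\M}(\sqrt{\pi_m}-\sqrt{\rho_m})^2\Big]\le\eta^2 .
\]
Then every imputer satisfies
\begin{equation}\label{eq:margin}
D(K)\le 8\eps^{-1/2}\,|\SRI(K,P)|^{\eps/(4\log(8B))}+11\eps^{-3/2}\eta .
\end{equation}
\item[(iv)] The score is separating at every law in $\Ce$. Moreover, let $\Pi$ be an equicontinuous family of $\eps$-positive mechanisms and $\delta>0$. There is $\gamma>0$ such that $|\SRI(K,P)|\le\gamma$ implies $D(K)\le\delta$, for all $\pi\in\Pi$, all $P^*$ and all $K$.
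\end{itemize}
\end{proposition}

Proofs are deferred to the Appendix. Part (i) needs no assumption on the projections and no complete cases. By (ii), every maximizer of $\SRI$ maximizes every score that is proper at all MAR laws, so no such score has fewer ties at the top. The mechanism $\rho$ appears only in the analysis and is never estimated.

The work lies in (iii). By \eqref{eq:Q}, $Q$ is the image of $P^*$ under $T=\sum_m\pi_mK_m$, so we would like to invert $T$ by the series $\sum_t(I-T)^t$. For incompatible kernels the series can diverge. However, once $\pi$ is replaced by $\rho$, its terms are expectations along chains. The score then bounds both the mean of each term and the amount by which $I-T$ fails to contract it.

Two special cases of the bound are worth stating.
\begin{itemize}
\item Suppose the data are missing completely at random (MCAR), $W$ is the law of $M$ given $M\ne\zero$, and $\mathcal K(\emptyset)\ge1/2$. Then $\|1\|_\F^2\le2$, and $\rho=\pi$, $B=\sqrt2$ give $D(K)\le8\eps^{-1/2}|\SRI|^{\eps/10}$ for any dimension and any number of patterns.
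\item If $B_0^2:=\sum_{m\in\M_+}\|\pi_m\|_\F^2/W(m)<1/16$, the proof gives the sharper bound
\begin{equation}\label{eq:linear}
D(K)\le\frac{2B_0}{1-4B_0}\,|\SRI(K,P)|^{1/2}.
\end{equation}
\end{itemize}

\subsection{Limits of Scoring under Non-Monotone Missingness}

A \emph{statistic} $\widehat S_n(K)$ sees $n$ independent observations from $P$ and may randomize. It accesses $K$ through \emph{calls}: it chooses any $m$ and $x$ and receives a new draw from $K_m(x,\cdot)$. The number of calls is bounded by an arbitrary function of $n$. The statistic uses $L$ \emph{rounds} if the calls are made in $L$ batches, each chosen from the data and the answers to earlier batches. Any function of multiply imputed data sets uses one round. So does any procedure that masks observed entries and imputes them.

A score $S$ is \emph{uniformly estimable} if there are statistics with $\widehat S_n(K)-S(K,P)\to0$ in probability, uniformly over $\Ce$ and all imputers.

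\begin{proposition}\label{prop:conv}
Let $\mathcal K$ be full and $\eps\le1/15$. The following are equivalent.
\begin{itemize}
\item[(a)] $\M$ is monotone.
\item[(b)] Some score that is separating at every law in $\Ce$ is uniformly estimable with a number of rounds that is bounded in $n$.
\item[(c)] There are statistics $\widehat S_n$ such that, for every $\delta>0$,
\[
\sup\ \Prob\big(\widehat S_n(K)\ge\widehat S_n(K^*)\big)\to0 .
\]
The supremum is over laws in $\Ce$, ideal $K^*$, and imputers with $D(K)\ge\delta$. Both evaluations use the same sample.
\end{itemize}
\end{proposition}

If $\M$ is not monotone, the proof shows more. A score that is proper on $\Ce$ and uniformly estimable in boundedly many rounds already fails to separate at uniformly distributed MCAR data. Also, for a fixed $\delta>0$, the supremum in (c) is at least $1/2$ for every $n$, however many rounds are used. In particular, $\gamma$ in Proposition~\ref{prop:main}(iv) cannot be made independent of the mechanism for any uniformly estimable score.

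This also explains the limitation of the mutual information $I_H(Z;M)$. For a law in $\Ce$ we have $\pi_M(Z)=\pi_M(X^*)$, and therefore
\[
I_H(Z;M)-I(X^*;M)=D_{KL}(H\,\|\,Q\otimes\pi)\ge\eps^2D(K)^2/8 .
\]
For the inequality, restrict to $M=\zero$ to get $\eps\|P^*-Q\|_1\le\|H-Q\otimes\pi\|_1$. Hence $D(K)\le\|H-P^*\otimes\pi\|_1\le(2/\eps)\|H-Q\otimes\pi\|_1$, and Pinsker's inequality applies. If $-I_H(Z;M)$ were uniformly estimable, even up to a term depending only on $P$, then (c) would hold. For non-monotone $\M$ it therefore is not.

\section{Practical Aspects}\label{sec:prac}

We treat $K$ as fixed. A fitted imputer should be trained on a separate part of the data, and all statements then hold conditionally on that part.

\subsection{An Unbiased Estimator}

Complete the $n$ records to $Z_1,\dots,Z_n$ and draw $J$ independent triples $(m_j,a^j,b^j)\sim W\otimes\nu\otimes\nu$. For each $i$ and $j$, draw $Z'_{ij},Z''_{ij}$ independently from $K_{m_j}(Z_i,\cdot)$. Using three independent chains, form
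\[
\Delta_{ij}=\big(\Phi_{a^j}(Z_i)-\Phi_{a^j}(Z'_{ij})\big)\otimes\Phi_{b^j}(Z''_{ij}),
\]
and set
\begin{equation}\label{eq:est}
\widehat S_{\mathrm{RI}}=-\frac1{Jn(n-1)}\sum_{j=1}^J\sum_{i\ne i'}\langle\Delta_{ij},\Delta_{i'j}\rangle .
\end{equation}
Each inner product is a signed sum of four products of values of $k$. Each $\Delta_{ij}$ costs $3.5$ calls on average, since the letter $\zero$ needs no call.

\begin{proposition}\label{prop:est}
There is an absolute constant $C$ such that the following holds for every law of $(X^*,M)$, every imputer, $n\ge2$ and $J\ge1$. The estimator \eqref{eq:est} is unbiased for $\SRI=\SRI(K,P)$. For $t\ge1$, with probability at least $1-3e^{-t}$,
\[
|\widehat S_{\mathrm{RI}}-\SRI|\le C\Big(\sqrt{\frac{|\SRI|\,t}{n\wedge J}}+\frac t{n\wedge J}\Big).
\]
\end{proposition}

Take $J=n$. With probability at least $1-2/n$, no word is longer than $2\log_2n$. Returning $0$ otherwise shows that $\SRI$ is uniformly estimable with $O(\log n)$ rounds.

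\subsection{Choosing a Method}

Suppose that the data are MAR and that one of $r$ candidate imputers is ideal. With $J=n$, Proposition~\ref{prop:est} and a union bound show that the candidate with the highest estimate has
\[
|\SRI|\le C'\log(3r/\alpha)/n
\]
with probability at least $1-\alpha$, where $C'$ is absolute. On $\Ce$, Proposition~\ref{prop:main} turns this into a bound on its error $D$ that does not depend on the other candidates. In the setting of \eqref{eq:linear} the error is of order $n^{-1/2}$. Since the optimal score is known to be zero, Proposition~\ref{prop:est} also yields a finite-sample test of whether a single method is ideal.

\section{Further Related Work}\label{sec:rel}

Comparing completed data with re-imputations is an established diagnostic \citep{HZ,CVV}, and \citet{YSC} study selection criteria that mask observed entries. \citet{MKS} give a kernel test that compares the completed distribution with a fitted joint model. Their test is valid under a condition weaker than MAR, but it requires a coherent joint model that supplies all the conditionals. Here the kernels are arbitrary, and the central issue is to exclude wrong imputers that nearly pass the check.

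Several of our tools come from elsewhere. Identification under MAR and positivity, which underlies Proposition~\ref{prop:main}(ii), is classical \citep{GLR}. Inverting $\sum_m\pi_mK^*_m$ by successive approximation goes back to \citet{RRZ}. The features $\mu_a$ are modeled on random-walk kernels \citep{KTI}. \citet{Singhal} use conditional samplers in a kernel discrepancy, and \citet{GM} emphasized that such a discrepancy should control weak convergence. Hiding structure in a fine random partition is a familiar route to impossibility results \citep{RR,SP}. Proposition~\ref{prop:conv} combines this device with a recursive construction in which each round of calls uncovers at most one more layer.

\section{Discussion}\label{sec:disc}

Imputation methods can be scored properly under MAR alone, from draws and at the parametric rate. Under positivity, a sufficiently high score guarantees a good imputation. The price, relative to the DR I-Score, is that the method must be applied to re-masked copies of its own output. For non-monotone patterns, Proposition~\ref{prop:conv} shows that repeated rounds of calls cannot be avoided. We do not claim that the exponent in \eqref{eq:margin} is sharp, and we have not studied the score empirically. Proposition~\ref{prop:conv} concerns scores that examine one method at a time. It does not cover comparisons that feed the output of one method to another.

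\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:main}}

Let $\mu(x)=(\sqrt{\nu(a)}\,\mu_a(x))_a$. This is an element of norm at most one in the direct sum, over all words, of the corresponding tensor powers of $\F$. Let $\G$ be the space of functions $g=\langle v,\mu(\cdot)\rangle$, and let $\|g\|_\G$ be the least norm of a coefficient $v$ representing $g$. Then $\|g\|_\infty\le\|g\|_\G$. Put $C_m=Q[(\mu-K_m\mu)\otimes K_m\mu]$ and $s=|\SRI(K,P)|^{1/2}$. By \eqref{eq:RI},
\begin{equation}\label{eq:C}
s^2=\sum_{m\in\M_+}W(m)\|C_m\|^2,\qquad \big|Q[(g-K_mg)\,K_mh]\big|\le\|C_m\|\,\|g\|_\G\|h\|_\G .
\end{equation}
We often use that $K_m(ug)=uK_mg$ when $u$ is a function of $o(x,m)$.

\begin{lemma}\label{lem:G}
For $f,f_m\in\F$ and $g,g_m\in\G$, we have $\|f\|_\G\le\sqrt2\|f\|_\F$, $\|fg\|_\G\le2\|f\|_\F\|g\|_\G$, and
\[
\Big\|\sum_{m\in\M_+}f_mK_mg_m\Big\|_\G^2\le4\sum_{m\in\M_+}\frac{\|f_m\|_\F^2\|g_m\|_\G^2}{W(m)} .
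\]
\end{lemma}

\begin{proof}
The empty word has $\mu_\emptyset=\phi$ and $\nu(\emptyset)=1/2$, which gives the first bound. Let $ma$ be the word $a$ with the letter $m$ prefixed. Then $\mu_{ma}=\phi\otimes K_m\mu_a$ and $\nu(ma)=\gamma_m\nu(a)$, where $\gamma_\zero=1/4$ and $\gamma_m=W(m)/4$ otherwise. If $g$ has coefficient $(v_a)_a$, then $fK_mg$ has coefficient $\gamma_m^{-1/2}f\otimes v_a$ at the word $ma$ and zero at all other words. Taking $m=\zero$ gives the second bound. Coefficients for different $m$ are orthogonal, which gives the third.
\end{proof}

\begin{lemma}\label{lem:dense}
For every $P^*$ and every $\eps$-positive mechanism $\pi$, there are $\eps$-positive polynomial mechanisms $\rho$ with $P^*[\sum_m|\pi_m-\rho_m|]$ arbitrarily small.
\end{lemma}

\begin{proof}
Fix $\zeta>0$. For $m\in\M_+$, Lusin's theorem gives a compact set of values of $o(x,m)$, of probability at least $1-\zeta$, on which $\pi_m$ is continuous. Let $\tilde\pi_m$ equal $\pi_m$ on this set and zero elsewhere. It is upper semicontinuous, so it is the decreasing limit of continuous functions $\psi_{m,i}\ge0$ of $o(x,m)$. The convergence also holds in $L^1(P^*)$.

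Since $\sum_{m\in\M_+}\tilde\pi_m\le1-\eps$ everywhere, the open sets $\{\sum_{m\in\M_+}\psi_{m,i}<1-\eps+\zeta\}$ increase to $\X$. By compactness they equal $\X$ for large $i$. For such $i$, multiply $\psi_{m,i}$ by $(1-\eps)/(1-\eps+\zeta)$ and apply the tensor Bernstein operator of high degree to obtain $\rho_m$. This operator is linear and positive, preserves constants, introduces no new variables, and converges uniformly on continuous functions. Hence $\rho_\zero=1-\sum_{m\in\M_+}\rho_m\ge\eps$, and the $L^1$ error is $O(|\M|\zeta)$ for large $i$ and large degree.
\end{proof}

\begin{proof}[Proof of (i)]
Under MAR, $P^*[\pi_mK_m^*g]=P^*[\pi_mg]$. By \eqref{eq:Q}, an ideal imputer thus has $Q=P^*$. Then $K_m^*\mu$ is the conditional expectation of $\mu$ given $o(\cdot,m)$ under $Q$, so $C_m=0$.
\end{proof}

\begin{proof}[Proof of (ii)]
The ``if'' part follows from (i). Suppose $s=0$. Taking $h=1$ and $g$ a polynomial in \eqref{eq:C} gives $QK_m=Q$. For bounded $g$ and bounded functions $u$ of $o(x,m)$, it follows that $Q[ug]=Q[uK_mg]$. So $K_m$ is a conditional distribution of $Q$ given $o(\cdot,m)$. The $o(\cdot,m)$-marginal of $\pi_mP^*$ is at most that of $Q$; let $\tilde\pi_m$ be its density. Then
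\[
H(\cdot,M=m)=(\pi_mP^*)K_m=(\tilde\pi_mQ)K_m=\tilde\pi_mQ .
\]
Thus $H$ is a MAR law with observed distribution $P$, and $K$ is ideal for it.

Now let $\pi$ be a mechanism with $\pi_\zero>0$ $P^*$-almost surely. By \eqref{eq:Q}, $r=dP^*/dQ$ exists. Put $r_m=K_mr$, which is positive $P^*$-almost surely. We have $(\pi_mP^*)K_m=\pi_mr_mQ$, so $\sum_m\pi_mr_m=1$ $Q$-almost surely. Also $P^*[\pi_m/r_m]\le Q\pi_m$. Therefore
\[
P^*\Big[\sum_{m\in\M}\pi_m(r_m+r_m^{-1}-2)\Big]\le1+1-2=0 .
\]
All terms are nonnegative, so $r=r_\zero=1$ $P^*$-almost surely. Hence $Q=P^*$, $K$ is ideal, and $H(\cdot,M=m)=\pi_mP^*$.
\end{proof}

\begin{proof}[Proof of (iii) and \eqref{eq:linear}]
Put $\beta=1-\eps$ and $\Lambda=4B$. Choose $f_m$ in the unit ball of $\F$ with $D(K)=\sum_{m\in\M_+}P^*[\pi_m(f_m-K_mf_m)]$. Define
\[
g_1=\sum_{m\in\M_+}\rho_m(f_m-K_mf_m),\qquad g_{t+1}=\sum_{m\in\M_+}\rho_m(g_t-K_mg_t).
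\]
Then $|D(K)-P^*g_1|\le2P^*[\sum_m|\pi_m-\rho_m|]\le4\eta$. Since $g_t-g_{t+1}=\sum_{m\in\M}\rho_mK_mg_t$, equation \eqref{eq:Q} gives, for every $L\ge1$,
\begin{equation}\label{eq:tele}
P^*g_1=\sum_{t=1}^{L-1}(Qg_t+e_t)+P^*g_L,\qquad e_t=P^*\Big[\sum_{m\in\M}(\rho_m-\pi_m)K_mg_t\Big].
\end{equation}

\emph{Step 1: what the score controls.} By Cauchy--Schwarz, $\sum_{m\in\M_+}\|\rho_m\|_\F\le B$ and $\sum_{m\in\M_+}\|\rho_m\|_\F\|C_m\|\le Bs$. Lemma~\ref{lem:G} and induction give $\|g_t\|_\G\le\sqrt2\Lambda^t$. Let
\[
c_t=\sum_{m\in\M_+}Q[\rho_m(g_t-K_mg_t)K_mg_t].
\]
Apply \eqref{eq:C} with $h=\rho_m$ and $g=g_{t-1}$ (or $g=f_m$ if $t=1$), and then with $h=\rho_mg_t$ and $g=g_t$. This yields
\begin{equation}\label{eq:small}
|Qg_t|\le\tfrac12\Lambda^ts,\qquad |c_t|\le\Lambda^{2t+1}s .
\end{equation}
So far $B\ge1$ has not been used. For $\rho=\pi$ and $B=B_0<1/4$ we have $e_t=0$ and $\|g_L\|_\infty\to0$, so \eqref{eq:tele} and \eqref{eq:small} prove \eqref{eq:linear}.

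\emph{Step 2: approximate contraction.} From now on $\Lambda\ge4$. Write $\|\cdot\|_Q$ for the norm of $L^2(Q)$. Expanding $g_t^2=((g_t-K_mg_t)+K_mg_t)^2$ gives
\begin{equation}\label{eq:pyth}
\sum_{m\in\M_+}Q[\rho_m(g_t-K_mg_t)^2]+\sum_{m\in\M}Q[\rho_m(K_mg_t)^2]=\|g_t\|_Q^2-2c_t .
\end{equation}
The first sum is at least $\|g_{t+1}\|_Q^2/\beta$ by Cauchy--Schwarz. The second is at least $\eps\|g_t\|_Q^2$, from the term $m=\zero$. Hence $\|g_{t+1}\|_Q^2\le\beta^2\|g_t\|_Q^2+2|c_t|$, and so
\[
\|g_{t+1}\|_Q\le\beta\|g_t\|_Q+\Lambda^{t+1}\sqrt{s/2}.
\]
As $\|g_1\|_\infty\le2\beta$ and $1/4+1/\sqrt2<1$, induction gives $\|g_t\|_Q\le2\beta^t+\Lambda^t\sqrt s$.

\emph{Step 3: truncation.} Let $L\ge1$ satisfy $\Lambda^L\sqrt s\le\beta^L$. Then $\|g_t\|_Q\le3\beta^t$ for $t\le L$, and $|c_t|\le\beta^{2t}/4$ for $t<L$. Jensen's inequality and \eqref{eq:Q} give $P^*[\sum_m\pi_m(K_mg_t)^2]\le\|g_t\|_Q^2$. From $P^*\le Q/\eps$ and \eqref{eq:pyth} we get $P^*[\sum_m\rho_m(K_mg_t)^2]\le10\beta^{2t}/\eps$ for $t<L$. Writing $\rho_m-\pi_m=(\sqrt{\rho_m}-\sqrt{\pi_m})(\sqrt{\rho_m}+\sqrt{\pi_m})$ and using Cauchy--Schwarz,
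\[
|e_t|\le7\eps^{-1/2}\beta^t\eta\qquad(t<L).
\]
Moreover, $\sum_{t<L}|Qg_t|\le\Lambda^Ls\le\beta^L$ and $|P^*g_L|\le3\eps^{-1/2}\beta^L$. By \eqref{eq:tele},
\[
D(K)\le4\eps^{-1/2}\beta^L+11\eps^{-3/2}\eta .
\]
Because $D\le2$, this also holds for $L=0$, and \eqref{eq:margin} is trivial for $s>1$. If $s=0$, let $L\to\infty$. If $0<s\le1$, take the largest $L\ge0$ with $\Lambda^L\sqrt s\le\beta^L$. Then $(8B)^{L+1}\ge(\Lambda/\beta)^{L+1}>s^{-1/2}$, so
\[
\beta^L\le2e^{-\eps(L+1)}\le2s^{\eps/(2\log(8B))}.
\]
This proves \eqref{eq:margin}.
\end{proof}

\begin{proof}[Proof of (iv)]
Since $(\sqrt{\pi_m}-\sqrt{\rho_m})^2\le|\pi_m-\rho_m|$, Lemma~\ref{lem:dense} lets us make $\eta$ arbitrarily small with $B<\infty$, independently of $K$. Separation follows from \eqref{eq:margin}. For an equicontinuous family, let $\rho$ be the Bernstein polynomial of $\pi$. A single degree makes $\eta$ small for all $\pi\in\Pi$ and all $P^*$. The Bernstein coefficients lie in $[0,1]$, so a single $B$ works as well.
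\end{proof}

\subsection{Proof of Proposition \ref{prop:conv}: Monotone Patterns}

Number the patterns $1,\dots,r$ by increasing observed sets $O_1\subset\dots\subset O_r=\{1,\dots,d\}$, and let $R$ be the number of $M$. For $l<r$, the function $G_l=\sum_{i>l}\pi_i=1-\sum_{i\le l}\pi_i$ depends only on $x_{O_l}$ and is at least $\eps$.

\begin{proof}[Proof that (a) implies (b)]
Let
\[
S(K,P)=-\sum_{l<r}\big\|\E[1\{R>l\}(\phi(Z)-K_l\phi(X^*))]\big\|_\F^2 .
\]
When $R>l$, the vector $X^*_{O_l}$ is observed. Each expectation is therefore the mean of a bounded vector that can be sampled in one round, and sample means estimate $S$ uniformly. The $l$th expectation equals $\sum_{i>l}P^*[\pi_iK_i\phi]-P^*[G_lK_l\phi]$. It vanishes for ideal imputers, so $S$ is proper.

Let $S\to0$ along a sequence of imputers. We show by downward induction that each term of \eqref{eq:D} tends to zero. If this holds for all $i>l$, then $P^*[G_l(\phi-K_l\phi)]\to0$. Hence $P^*[G_l(f-K_lf)]\to0$ for all continuous $f$. Replace $f$ by $uf$, where $u$ is a continuous function of $x_{O_l}$ approximating $\pi_l/G_l$ in $L^1(P^*)$. The approximation error is uniform in $K$, so $P^*[\pi_l(f-K_lf)]\to0$. This is weak convergence of $(\pi_lP^*)K_l$ to $\pi_lP^*$. As $k$ is continuous, the $l$th term tends to zero.
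\end{proof}

\begin{proof}[Proof that (a) implies (c)]
For $l<r$ let $\ell_l(K)=P^*[G_l\|K_l\phi-K_{l+1}\phi\|_\F^2]$. For a record with $R>l$, draw $Y,\tilde Y$ from $K_l$ and $Y^+,\tilde Y^+$ from $K_{l+1}$, all independently. Then
\[
1\{R>l\}\langle\phi(Y)-\phi(Y^+),\phi(\tilde Y)-\phi(\tilde Y^+)\rangle
\]
is bounded by $4$ and has mean $\ell_l(K)$. Let $\hat\ell_l$ be its sample mean. For $n\ge3$ put $\lambda_1=1$, $\lambda_l=(\sum_{i<l}\lambda_i)^2\log n$ for $l\ge2$, and $\widehat S_n=-\sum_{l<r}\lambda_l\hat\ell_l$. The weights are polynomials in $\log n$, so $\widehat S_n-\E\widehat S_n\to0$ in probability, uniformly.

Let $w_l=K_l\phi-K_l^*\phi$, so that $w_r=0$, and let $\alpha_l$ be the $L^2(P^*)$ norm of $w_l-w_{l+1}$. Then $D(K)\le\sum_lP^*[\pi_l\|w_l\|_\F]\le\sum_{l<r}\alpha_l$. The increment $K^*_{l+1}\phi-K^*_l\phi$ has $L^2$ norm at most one and is orthogonal to $G_lw_l$. Hence
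\[
\ell_l(K)-\ell_l(K^*)\ge\eps\alpha_l^2-2\sum_{l<i<r}\alpha_i .
\]
Summing with the weights and using $2\alpha_l\sum_{i<l}\lambda_i\le\frac\eps2\lambda_l\alpha_l^2+\frac2{\eps\log n}$, we obtain
\[
\E\widehat S_n(K^*)-\E\widehat S_n(K)\ge\frac{\eps D(K)^2}{2r}-\frac{2r}{\eps\log n}.
\]
This gives (c).
\end{proof}

\subsection{Proof of Proposition \ref{prop:conv}: Non-Monotone Patterns}

If $\M$ is not monotone, then after relabeling it contains a pattern $m^1$ that observes $x_1$ but not $x_2$, and a pattern $m^2$ that observes $x_2$ but not $x_1$. We use laws supported on $\zero,m^1,m^2$, with probabilities $\pi_0,\pi_1,\pi_2$. All other variables are independent and uniform and are imputed as such, so we suppress them.

\medskip\noindent\textbf{Hidden bits.}
Consider bits $\xi_0,\xi_1,\ldots\in\{\pm1\}$. \emph{Block 1} consists of the odd indices and \emph{block 2} of the even ones. Densities of bits are taken with respect to the uniform distribution, and $E_l$ denotes the uniform average over $\xi_l$. A \emph{bit model} consists of a positive density $p$ of finitely many bits, a function $\pi_1\ge0$ of block 1 and a function $\pi_2\ge0$ of block 2, with $\pi_0=1-\pi_1-\pi_2\ge1/15$. Its three \emph{observed densities} are $\pi_0p$ and, for $j=1,2$, the product of $\pi_j$ and the marginal density of block $j$.

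Divide each of the two axes into $N$ equal cells, with $N$ even. Let $\sigma=(\sigma_{l,c})_{l\ge1,\,c\le N}$ be independent uniform signs, and call $l$ the \emph{level} of $\sigma_{l,c}$. Set $\xi_0(x)=1$ if $x_2\ge1/2$ and $\xi_0(x)=-1$ otherwise. For $l\ge1$ in block $j$, set
\[
\xi_l(x)=\sigma_{l,c}\,(-1)^{\lfloor2^lNx_j\rfloor},\qquad\text{where $c$ is the cell of $x_j$}.
\]
For every $\sigma$, these bits are independent and uniform under Lebesgue measure. A bit model thus defines a law in $\Ce$. Its observed and conditional densities are those of the bit model, evaluated at $\xi(x)$. If the density of $x_2$ is a function of the bits, then its cell is uniform within each half of $[0,1]$, and so
\begin{equation}\label{eq:mean}
\big|\E x_2-\tfrac12-\tfrac14\E\xi_0\big|\le\tfrac1{2N}.
\end{equation}
Since $x\mapsto x_2$ lies in $\F$, a fixed error in the imputed mean of $\xi_0$ bounds $D$ from below, uniformly in $\sigma$ and large $N$.

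\medskip\noindent\textbf{Transcripts.}
Fix a statistic and condition on its internal randomization. Its \emph{transcript} consists of the data, counted as round $0$, and the answers to its calls. Given $\sigma$, the density of the transcript is a product with one observed density per record and one conditional density per call.

Call a value of $x_1$ or $x_2$ \emph{fresh} if it is observed in a record or newly drawn in a call. Let $\Gamma$ be the event that no fresh value shares its cell, on its axis, with another fresh value or with an argument of a call, from the same or an earlier round. Given $\sigma$ and the earlier rounds, the records or answers of a round are independent, with densities bounded independently of $N$. Hence $\Prob(\Gamma^c)=O(1/N)$. We use two consequences.
\begin{itemize}
\item On $\Gamma$, the signs in the cell of a fresh value occur only in its own factor and in factors of later rounds.
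\item If two transcript densities agree on $\Gamma$ after averaging over $\sigma$, the averaged laws are within $O(1/N)$ in total variation.
\end{itemize}

\begin{lemma}\label{lem:layers}
For every $L\ge1$ and all sufficiently small $\delta>0$ there is a bit model on $\xi_0,\dots,\xi_{L+1}$ with the following properties.
\begin{itemize}
\item[(1)] For $0\le l<L$, the conditional density, given one block, of the bits of the other block with index at most $l$ is a function of $\xi_0,\dots,\xi_{l+1}$.
\item[(2)] Applying $E_{L+1}$ to any of the three observed densities gives the constant $1/3$.
\item[(3)] The conditional mean of $\xi_0$ given block 1 is $\delta-\sqrt\delta\,\xi_1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta_l=\delta^{2^{-l}}$, $z_{-1}=2$, $z_0=2+\delta\xi_0$ and $u_0=1$. For $l\ge0$ define
\begin{align*}
v_l&=z_lu_l-1,& e_l&=(1+u_l)/z_{l-1}-v_l,\\
u_{l+1}&=v_l+\xi_{l+1}e_l/\theta_{l+1},& z_{l+1}&=z_{l-1}(1+\theta_{l+1}\xi_{l+1}).
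\end{align*}
Functions with index $l$ depend only on $\xi_0,\dots,\xi_l$, and $z_l$ depends only on the block of $\xi_l$. Since $\theta_l=\theta_{l+1}^2$, induction shows that $u_l-1$, $v_l-1$, $z_l-2$ and $e_l$ are $O(\theta_l)$ as $\delta\to0$.

The definitions give
\[
E_{l+1}u_{l+1}=v_l,\qquad E_{l+1}v_{l+1}=z_{l-1}(v_l+e_l)-1=u_l .
\]
For $l\ge1$ it follows that $E_le_l=(1+v_{l-1})/z_{l-1}-u_{l-1}=0$, and hence
\begin{equation}\label{eq:down}
E_lu_{l+1}=u_{l-1}.
\end{equation}
Also $u_1=1+\xi_0(\delta-\sqrt\delta\,\xi_1)$, so $E_0u_1=1$. Thus each $u_l$ has average one over the block not containing $\xi_l$. Put
\[
p_l=(1+u_l+v_l)/3=(1+z_l)u_l/3 .
\]
Then $E_0p_0=1$ and $E_lp_l=p_{l-1}$ for $l\ge1$.

Let $j$ be the block of $\xi_{L+1}$ and $j'$ that of $\xi_L$. The function $e=v_L/3-p_L/(1+z_{L-1})$ is $O(\theta_L)$, and $E_Le=u_{L-1}/3-u_{L-1}/3=0$. Define
\[
p=p_L+\frac{\xi_{L+1}e}{\theta_{L+1}},\qquad \pi_{j'}=\frac1{1+z_L},\qquad \pi_j=\frac1{1+z_{L-1}}+\theta_{L+1}\xi_{L+1}.
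\]
As $\delta\to0$ we have $p\to1$ and $\pi_1,\pi_2\to1/3$, so this is a bit model for small $\delta$.

We have $E_{L+1}p=p_L$ and $E_Lp=p_{L-1}$. So for $l=L$ and $l=L-1$, given the block of $\xi_l$, the bits of the other block with index below $l$ have conditional density $u_l$. By \eqref{eq:down} the same holds for all $0\le l\le L$. The density in (1) is therefore $u_l$ or $u_{l+1}$, and the formula for $u_1$ gives (3). Finally,
\[
E_{L+1}[\pi_{j'}p]=u_L/3,\qquad E_{L+1}[\pi_jp]=v_L/3,\qquad E_{L+1}[\pi_0p]=1/3 .
\]
The function $u_L$ has average one over block $j$. Since $E_Lv_L=u_{L-1}$, the function $v_L$ has average one over block $j'$. This proves (2).
\end{proof}

\begin{proof}[Proof that (b) implies (a)]
Let $\M$ be non-monotone, and let $S$ be proper on $\Ce$ and uniformly estimable with $L\ge1$ rounds. Fix a model from Lemma~\ref{lem:layers}. Let $P_\sigma$ be the resulting observed distribution and $K^\sigma$ its ideal imputer. Let $P_0$ be the observed distribution of uniform data with $\pi_0=\pi_1=\pi_2=1/3$, and let $K^0$ be the uniform imputer, which is ideal for that law. Under $P_0$, the imputer $K^\sigma$ gives $\xi_0$ mean $\delta$ in pattern $m^1$, by (3), whereas the true mean is zero. By \eqref{eq:mean}, under this law $D(K^\sigma)\ge c_0>0$ for all $\sigma$ and all large $N$.

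Fix $0<\zeta<1/5$ and a statistic with $L$ rounds such that $\Prob(|\widehat S_n-S|>\zeta)\le\zeta$ uniformly. Run it on $K^\sigma$ and on $K^0$. The second run can be simulated from the data and independent randomness, so it suffices to study the transcript of the first.

On $\Gamma$, for $r=L,L-1,\dots,1$ in turn, average over the signs of level above $L-r$ in the cells of the fresh values of round $r$. We claim that afterwards the factors of rounds $r,\dots,L$ involve only signs of level at most $L-r+1$. By the claim for $r+1$, which is vacuous for $r=L$, the signs being averaged do not occur in later factors. Each therefore occurs only in its own factor. If the call draws one of $x_1,x_2$, averaging turns that factor into the conditional density of the drawn bits with index at most $L-r$. By (1), this involves only levels up to $L-r+1$. If the call draws both variables, the factor becomes a function of $\xi_0,\dots,\xi_{L-r}$. The claim follows.

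After the step $r=1$, signs of level $L+1$ occur only in the data factors, each in at most one. By (2), averaging over them turns each data factor under $P_\sigma$ into $1/3$, which is the data factor under $P_0$. The call factors are the same in both cases. Averaged over $\sigma$, the transcript laws under $P_\sigma$ and $P_0$ are therefore within $O(1/N)$.

Under $P_\sigma$, propriety shows that $\widehat S_n(K^\sigma)\ge\widehat S_n(K^0)-2\zeta$ with probability at least $1-2\zeta$. For large $N$ there is thus a $\sigma$ for which this event has probability greater than $2\zeta$ under $P_0$. It then intersects the event that both estimates are within $\zeta$ of their targets. Hence
\[
S(K^\sigma,P_0)\ge S(K^0,P_0)-4\zeta .
\]
Since $\zeta$ is arbitrary and $D(K^\sigma)\ge c_0$, the score is not separating at the uniform MCAR law.
\end{proof}

\begin{proof}[Proof that (c) implies (a)]
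Let $\M$ be non-monotone, $\theta=1/4$ and $\tau=\theta(2-\theta^2)$. Consider two bit models on $\xi_0,\xi_1,\xi_2$, both with $\pi_1=(1+\theta\xi_1)/3$:
\begin{align*}
p^{\mathrm I}&=1+\theta\xi_0\xi_1,& \pi_2^{\mathrm I}&=1/3,\\
p^{\mathrm{II}}&=(1-\theta^2\xi_0/2)(1+\tau\xi_0\xi_1\xi_2),& \pi_2^{\mathrm{II}}&=\frac{2-\xi_2}{3(2-\theta^2\xi_0)} .
\end{align*}
In both, $\pi_0\ge1-5/12-16/31>1/15$, and block 1 is uniform. We have $E_2[\pi_2^{\mathrm{II}}p^{\mathrm{II}}]=(2-\tau\xi_0\xi_1)/6$, whose average over $\xi_1$ is $1/3$. Moreover,
\[
E_2[\pi_0^{\mathrm{II}}p^{\mathrm{II}}]=\frac{(2-\theta\xi_1)(2-\theta^2\xi_0)-2+\tau\xi_0\xi_1}6=\frac{(1-\theta\xi_1)(1+\theta\xi_0\xi_1)}3=\pi_0^{\mathrm I}p^{\mathrm I}.
\]
So $E_2$ maps the observed densities of model II to those of model I.

Let $K^{\mathrm I}$ and $K^{\mathrm{II}}$ be the ideal imputers, built with the same $\sigma$. In pattern $m^1$ they give $\xi_0$ the conditional means $\theta\xi_1$ and $-\theta^2/2$. Integrated against the common observed density $\pi_1$, these become $\theta^2/3$ and $-\theta^2/6$. By \eqref{eq:mean}, under either law the imputer of the other has $D\ge c_0>0$ for all $\sigma$ and all large $N$.

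Run any statistic first on $K^{\mathrm I}$ and then on $K^{\mathrm{II}}$, and treat every call as its own round. On $\Gamma$, go backwards through the calls to $K^{\mathrm{II}}$ and average over all signs in the cells of their fresh values. Each factor becomes $1-\theta^2\xi_0/2$ if the call draws $x_2$, and $1$ otherwise. It is then free of $\sigma$, which allows the next step. The factors for $K^{\mathrm I}$ contain no sign of level 2. We may therefore average over the signs of level 2 in the data factors, after which the two transcript densities coincide.

Averaged over $\sigma$, the joint laws of $(\widehat S_n(K^{\mathrm I}),\widehat S_n(K^{\mathrm{II}}))$ under the two models are thus within $O(1/N)$. Consequently
\[
\Prob_{\mathrm I}\big(\widehat S_n(K^{\mathrm{II}})\ge\widehat S_n(K^{\mathrm I})\big)+\Prob_{\mathrm{II}}\big(\widehat S_n(K^{\mathrm I})\ge\widehat S_n(K^{\mathrm{II}})\big)\ge1-O(1/N).
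\]
Letting $N\to\infty$ shows that the supremum in (c), with $\delta=c_0$, is at least $1/2$ for every $n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:est}}

\begin{proof}
Condition on the triples. Given $Z_i$, the two factors of $\Delta_{ij}$ are independent, so $\Delta_{ij}$ has mean
\[
V_j=Q[(\mu_{a^j}-K_{m_j}\mu_{a^j})\otimes K_{m_j}\mu_{b^j}].
\]
The vectors $\Delta_i=J^{-1/2}(\Delta_{ij})_{j\le J}$ are independent and identically distributed, with norm at most $2$. Their mean has squared norm $s_J^2=J^{-1}\sum_j\|V_j\|^2$. The conditional mean of $-\widehat S_{\mathrm{RI}}$ is therefore $s_J^2$, and $\E s_J^2=s^2=|\SRI|$. This proves unbiasedness.

Let $\bar\Delta$ be the average of the $\Delta_i$. Then
\[
0\le\widehat S_{\mathrm{RI}}+\|\bar\Delta\|^2=\frac1{n-1}\Big(\frac1n\sum_i\|\Delta_i\|^2-\|\bar\Delta\|^2\Big)\le\frac8n .
\]
The distance of $\bar\Delta$ from its conditional mean has expectation at most $2/\sqrt n$, and it changes by at most $4/n$ when one $\Delta_i$ changes. By McDiarmid's inequality, $\big|\|\bar\Delta\|-s_J\big|\le5\sqrt{t/n}$ with probability at least $1-e^{-t}$.

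The variables $\|V_j\|^2$ are independent, lie in $[0,4]$ and have variance at most $4s^2$. By Bernstein's inequality, $|s_J^2-s^2|\le s\sqrt{8t/J}+8t/(3J)$ with probability at least $1-2e^{-t}$. On this event $s_J\le s+2\sqrt{t/J}$. When both events hold,
\[
|\widehat S_{\mathrm{RI}}-\SRI|\le\frac8n+10\Big(s+2\sqrt{\frac tJ}\Big)\sqrt{\frac tn}+\frac{25t}n+s\sqrt{\frac{8t}J}+\frac{8t}{3J},
\]
which gives the claim.
\end{proof}

\end{document}
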